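# Optimal convergence rates for split feasibility and convex minimization on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, the best worst-case error of deterministic first-order methods on Hadamard manifolds of unrestricted dimension with curvature in $[-1,0]$. Suppose that a solution lies within distance $R\ge4$ of the starting point and that $n\ge 2R$ queries are allowed. The optimal error has order $LR^3/n^2$ for $L$-smooth geodesically convex functions and $GR^{3/2}/\sqrt n$ for $G$-Lipschitz ones. For split feasibility problems with a nonexpansive affine map $A$, the optimal residual has order $R^{3/2}/n$, provided that $n\ge R^{3/2}$ and only points of the form $Ax$ are projected onto the second set. Thus curvature multiplies the Euclidean complexity. The lower bounds follow from a lifting to hyperbolic space that turns digits of Euclidean accuracy into distance. The accelerated upper bounds are obtained with an inertial algorithm.

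**Keywords** Split feasibility problem · CQ method · Inertial method · Hadamard manifold · Geodesic convexity · Oracle complexity

**Mathematics Subject Classification (2020)** 47J25 · 53C20 · 65K05 · 90C25 · 90C60

## 1 Introduction

This paper determines how fast the split feasibility problem (SFP), and the convex minimization problems behind it, can be solved in negative curvature. Let $\mathcal M_1$ and $\mathcal M_2$ be Hadamard manifolds with sectional curvature in $[-1,0]$, and let $C\subset\mathcal M_1$ and $Q\subset\mathcal M_2$ be closed convex sets. Let $A:\mathcal M_1\to\mathcal M_2$ be smooth, nonexpansive and *affine*, that is, it sends constant-speed geodesics to constant-speed geodesics. The problem of Censor and Elfving [1] then reads

$$\text{find } x^*\in C \text{ such that } Ax^*\in Q. \tag{1.1}$$

We measure the error by $\operatorname{res}(x):=\max\{d(x,C),\,d(Ax,Q)\}$.

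CQ algorithms minimize a smooth convex function built from projections. Relaxed CQ algorithms use subgradients of convex functions that describe the sets. We therefore also consider

$$\min_{x\in\mathcal M} f(x), \tag{1.2}$$

where $\mathcal M$ is a manifold as above and $f$ is geodesically convex with minimum $f^*$. In both problems, a solution is assumed to lie within distance $R$ of a given point $o$.

For $R\ge4$, deterministic methods and unrestricted dimension, we prove that the optimal worst-case error after $n$ queries has the following order.

| Problem | Answer to a query at $x$ | Range | Optimal error | Euclidean order |
|---|---|---|---|---|
| (1.2), $f$ $L$-smooth | $f(x)$, $\nabla f(x)$ | $n\ge2R$ | $LR^3/n^2$ | $LR^2/n^2$ |
| (1.2), $f$ $G$-Lipschitz | $f(x)$, a subgradient | $n\ge2R$ | $GR^{3/2}/\sqrt n$ | $GR/\sqrt n$ |
| (1.1) | $P_Cx$, $P_QAx$ | $n\ge R^{3/2}$ | $R^{3/2}/n$ | $R/n$ |

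A general curvature bound $-b^2$ is covered by rescaling. With $\zeta=bR$, curvature multiplies the number of queries by $\sqrt\zeta$ in the first and third rows and by $\zeta$ in the second. The contributions are as follows.

(i) We prove the first two lower bounds in hyperbolic space of dimension $2n+3$, for all deterministic methods. This closes the corresponding gaps left by Criscitiello and Boumal [2]. A lower bound for strongly convex functions follows.

(ii) We prove the third lower bound for an isometric embedding $A$ of a hyperbolic space $\mathbb H$ into $\mathbb H\times\mathbb R$.

(iii) We attain the two accelerated rates with a single-loop inertial algorithm, preceded by a warm start in the case of (1.2). It uses $R$ and $L$. Its rate has no logarithmic factor, and its iterates converge without any boundedness assumption.

Section 2 reviews earlier work and collects the geometric tools. Section 3 analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

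## 2 Background and preliminaries

### 2.1 Background

In Hilbert spaces, the standard methods for the SFP are the CQ algorithm of Byrne [3] and its relaxed version due to Yang [4]. Tan, Qin and Wang [5] added alternated inertial steps to relaxed CQ algorithms in order to speed them up. They proved weak convergence and proposed an extension to Hadamard manifolds. Inertial fixed point iterations have been studied in that setting; see, e.g., [6]. How much speed is available there depends on the complexity of (1.2).

Zhang and Sra [7] proved the rate $O(GR\sqrt{\zeta/n})$ for the subgradient method. For smooth functions, Alimisis et al. [8] studied an inertial differential equation with friction of order $\zeta/t$. Kim and Yang [9] obtained the discrete rate $O(\zeta^2LR^2/n^2)$, assuming that the iterates stay in a prescribed bounded set. Inexact proximal schemes with inner loops remove this assumption [10] and reduce $\zeta^2$ to $\zeta$ up to logarithmic factors [11].

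In the other direction, Hamilton and Moitra [12] and Criscitiello and Boumal [13] showed that negative curvature obstructs acceleration. In [2], Criscitiello and Boumal proved that relative accuracy $\epsilon$ requires, up to logarithmic factors,

$$\zeta+\frac1{\zeta\sqrt\epsilon}\qquad\text{and}\qquad \zeta+\frac1{\zeta^2\epsilon^2}$$

queries in the smooth and Lipschitz cases. The upper bounds are $\sqrt{\zeta/\epsilon}$ and $\zeta/\epsilon^2$. They conjectured that their lower bounds can be strengthened, and proved $\Omega(\zeta/\epsilon^2)$ for a restricted class of methods containing subgradient descent. To our knowledge, these are the best previous lower bounds. For unrestricted methods they show no cost of curvature once $\epsilon$ is small.

This leaves the following question: *Can a method pay for curvature once and then proceed at Euclidean speed?* We show that no deterministic method can do so in high dimension.

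### 2.2 Preliminaries

Manifolds are finite-dimensional, and $\log_x$ denotes the inverse of $\exp_x$. For a closed convex set $C$, the projection $P_C$ is nonexpansive and $d(\cdot,C)$ is convex. Busemann functions are convex and $1$-Lipschitz. See [14] for these facts.

**Definition 2.1** A function $f$ is *convex* if it is convex along geodesics. A vector $s$ is a *subgradient* at $x$ if $f(p)\ge f(x)+\langle s,\log_xp\rangle$ for all $p$. A differentiable convex function is *$L$-smooth* if
$$f(\exp_xu)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2\qquad\text{for all }x,u.$$

**Definition 2.2** A *deterministic method with $n$ queries* knows the manifolds, $o$, $A$ and the constants of the problem. It chooses points $x^1,\dots,x^{n+1}$, each as an arbitrary function of the previous answers. The first $n$ points are queries, answered as in the table above, and $x^{n+1}$ is the output.

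**Lemma 2.1** ([7, Lemma 5]) *Let $\mathcal M$ be a Hadamard manifold with curvature at least $-1$, and let $r=d(x,p)$. Then*
$$d^2(\exp_xu,p)\le r^2-2\langle u,\log_xp\rangle+(r\coth r)\|u\|^2 .$$

Here $r\coth r:=1$ at $r=0$. We have $r\coth r\le1+r$ always, and $r\coth r\le4/3$ for $r\le1$.

**Lemma 2.2** *Let $g$ be continuous on an interval. Suppose that at every interior point it is locally touched from below by a $C^2$ function whose second derivative at that point is nonnegative. Then $g$ is convex.*

*Proof* Otherwise, for some affine $l$ and small $\eta>0$, the function $g(s)-l(s)+\eta s^2$ has an interior local maximum. A function touching $g$ from below at that point has second derivative at most $-2\eta$. □

For a Euclidean space $V$, let $\mathbb H=V\times(0,\infty)$ carry the metric $(\|dy\|^2+dt^2)/t^2$, of curvature $-1$. Put $\tau=\log t$. We denote the tangent vector $(tu,t\beta)$ at $(y,t)$ by $(u,\beta)$. Its squared norm is $\|u\|^2+\beta^2$, and we call $u$ its *horizontal part*. Differentials and Hessians are evaluated on this vector.

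**Lemma 2.3** *Let $h$ be a $C^2$ function on an open subset of $V$, and let $N=h(y)/t$. Then*
$$\operatorname{Hess}\tau=-\|u\|^2,\qquad dN=\langle\nabla h,u\rangle-N\beta,\qquad \operatorname{Hess}N=N(\|u\|^2+\beta^2)+t\langle\nabla^2h\,u,u\rangle. \tag{2.1}$$
*If $(u,\beta)$ has norm $\ell$, the $V$-coordinate of $\exp_{(y,t)}(u,\beta)$ is*
$$y+\frac{tu}{\ell\coth\ell-\beta}. \tag{2.2}$$

*Proof* The metric equals $d\tau^2+e^{-2\tau}\|dy\|^2$. Its geodesics satisfy $\tau''=-\|y'\|^2/t^2$ and $y''=2\tau'y'$. Differentiating $h(y)e^{-\tau}$ twice gives (2.1).

For affine $h$ we obtain $N''=\ell^2N$ along the geodesic. Hence its endpoint $(\tilde y,\tilde t)$ satisfies
$$\frac{t}{\tilde t}=\cosh\ell-\beta\frac{\sinh\ell}{\ell},\qquad \frac{\tilde y-y}{\tilde t}=u\frac{\sinh\ell}{\ell}.$$
Division gives (2.2). □

## 3 An inertial method and its convergence analysis

We impose the following conditions.

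(A1) $\mathcal M$ is a Hadamard manifold with curvature at least $-1$, and $f$ is convex and $L$-smooth.

(A2) $R\ge1$, some minimizer lies within distance $R$ of $x_1$, and $f(x_1)-f^*\le3LR$.

---

**Algorithm 3.1**

**Initialization:** Set $\lambda=1/(3L)$, $\alpha=250R$, $x_0=x_1$ and $n:=1$.

*Step 1.* With $1/0:=\infty$, put
$$v_n=d(x_n,x_{n-1}),\qquad\theta_n=\frac{n-1}{n+\alpha},\qquad\bar\theta_n=\min\{\theta_n,1/v_n\}.$$

*Step 2.* Compute $w_n=\exp_{x_n}(-\bar\theta_n\log_{x_n}x_{n-1})$.

*Step 3.* Compute $x_{n+1}=\exp_{w_n}(-\lambda\nabla f(w_n))$. Increase $n$ by one and return to *Step 1*.

---

**Remark 3.1** The friction is proportional to $R$, as in [8, 9]. The energy and distance estimates below are modeled on the Hilbert space analysis of [15, 16]. We sum a decreasing energy over all iterations, which saves a factor $R$ compared with reading the rate directly from the Lyapunov function.

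Write
$$F_n=\lambda(f(x_n)-f^*),\quad E_n=F_n+\tfrac12v_n^2,\quad g_n=\lambda^2\|\nabla f(w_n)\|^2,\quad a_n=1+\frac{n-1}\alpha .$$
Then $a_{n+1}\theta_n=a_n-1$ and $a_{n+1}\le1.01a_n$.

**Lemma 3.1** *Under (A1), the sequence $\{E_n\}$ is nonincreasing and*
$$a_{n+1}^2E_{n+1}-a_n^2E_n\le\frac{2.01}{\alpha}a_nF_n-\frac12a_nv_n^2-\frac16a_{n+1}g_n. \tag{3.1}$$

*Proof* Smoothness gives $\lambda f(x_{n+1})\le\lambda f(w_n)-\frac56g_n$. Since $d(w_n,x_n)\le1$, Lemma 2.1 and convexity give
$$\tfrac12v_{n+1}^2\le\tfrac12\theta_n^2v_n^2+\lambda(f(x_n)-f(w_n))+\tfrac23g_n .$$
Adding these inequalities, we obtain
$$E_{n+1}\le F_n+\tfrac12\theta_n^2v_n^2-\tfrac16g_n\le E_n.$$
Multiply the first inequality by $a_{n+1}^2$, and use $a_{n+1}^2-a_n^2\le2.01a_n/\alpha$ and $a_n^2-(a_n-1)^2\ge a_n$. □

For a minimizer $p$, put $b_n=\frac12d^2(x_n,p)$ and $B_n=b_n+(a_n-1)(b_n-b_{n-1})$. Equivalently,
$$b_n=(1-1/a_n)\,b_{n-1}+B_n/a_n. \tag{3.2}$$

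**Lemma 3.2** *Under (A1), if $d(x_n,p)\le D$ and $d(x_{n-1},p)\le D$, then*
$$B_{n+1}-B_n\le a_{n+1}\left[(1+2D)v_n^2+(1+D/2)g_n-F_{n+1}\right]. \tag{3.3}$$

*Proof* Apply Lemma 2.1 at $x_n$ to the vectors $\log_{x_n}x_{n-1}$ and $\log_{x_n}w_n$. Adding $\bar\theta_n$ times the first inequality to the second cancels the inner products and gives
$$\tfrac12d^2(w_n,p)\le b_n+\bar\theta_n(b_n-b_{n-1})+(1+D)v_n^2 .$$
If $\bar\theta_n<\theta_n$, then $v_n>1$ and $|b_n-b_{n-1}|\le Dv_n\le Dv_n^2$. We may therefore replace $\bar\theta_n$ by $\theta_n$ at the cost of $Dv_n^2$.

Next, $d(w_n,p)\le D+1$ and $f(x_{n+1})\le f(w_n)$. Lemma 2.1 at $w_n$ and convexity yield
$$b_{n+1}\le\tfrac12d^2(w_n,p)-F_{n+1}+(1+D/2)g_n .$$
Finally, $B_{n+1}-B_n=a_{n+1}[b_{n+1}-b_n-\theta_n(b_n-b_{n-1})]$. □

**Theorem 3.1** *Under (A1) and (A2), the sequence generated by Algorithm 3.1 converges to a minimizer of $f$, and*
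$$f(x_n)-f^*\le 2\cdot10^5\,\frac{LR^3}{n^2},\qquad n\ge1 .$$

*Proof* Let $p$ be the minimizer in (A2), and set
$$\Phi_n=B_n+60Ra_n^2E_n+a_nF_n .$$
Since $F_1\le R$ and $v_1=0$, we have $\Phi_1\le62R^2$.

Suppose that $b_k\le62R^2$ for all $k\le n$. Then (3.3) holds at these indices with $D=12R$, for which $1+2D\le25R$ and $1+D/2\le7R$. Adding $60R$ times (3.1) gives
$$\Phi_{k+1}-\Phi_k\le-\tfrac12a_kE_k-a_{k+1}g_k,\qquad 1\le k\le n. \tag{3.4}$$
Hence $B_{n+1}\le62R^2$, and (3.2) gives $b_{n+1}\le62R^2$. By induction, this bound and (3.4) hold at all indices.

Moreover, $B_n\ge-12Ra_nv_n$, so
$$62R^2\ge\Phi_n\ge30R(a_nv_n)^2-12Ra_nv_n\ge-2R.$$
Thus $\{a_nv_n\}$ is bounded, and summing (3.4) gives
$$\sum_{k\ge1}\left(\tfrac12a_kE_k+a_{k+1}g_k\right)\le64R^2. \tag{3.5}$$
The energy is nonincreasing and $\sum_{k\le n}a_k\ge n^2/(2\alpha)$. Therefore $E_n\le64000R^3/n^2$, which proves the rate.

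Now take for $p$ a cluster point of the bounded sequence $\{x_n\}$. It is a minimizer, and (3.3) holds with some finite $D$. By (3.5), the positive increments of $B_n$ are summable. Also, $B_n$ is bounded because $a_nv_n$ is. Hence $B_n$ converges. Since $\sum1/a_n=\infty$, (3.2) shows that $b_n$ converges too. Its limit is zero because $p$ is a cluster point. □

**Theorem 3.2** *There is an absolute constant $K$ with the following property. Let the manifolds have curvature in $[-1,0]$, let $R\ge4$ and $n\ge2R$, and suppose that a solution lies within distance $R$ of $o$. Then deterministic methods with $n$ queries find a point $x$ with*

(i) *$f(x)-f^*\le KLR^3/n^2$ for $L$-smooth convex $f$;*

(ii) *$f(x)-f^*\le KGR^{3/2}/\sqrt n$ for $G$-Lipschitz convex $f$;*

(iii) *$\operatorname{res}(x)\le KR^{3/2}/n$ for the SFP (1.1), if $n\ge R^{3/2}$.*

*Proof* Let $\mathcal B$ be the closed ball of radius $R$ about $o$, and let $p\in\mathcal B$ be a solution.

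(i) We use a standard warm start. Put $z_0=o$, and let $z_{k+1}$ minimize
$$\langle\nabla f(z_k),\log_{z_k}z\rangle+\tfrac L2d^2(z_k,z)$$
over $z\in\mathcal B$. Each step costs one query. Comparing with the point at fraction $s$ of the geodesic from $z_k$ to $p$ gives
$$f(z_{k+1})-f^*\le(1-s)(f(z_k)-f^*)+2LR^2s^2.$$
With $s=2/(k+2)$, induction yields $f(z_k)-f^*\le8LR^2/(k+2)$. For $k=\lfloor4R/3\rfloor$, the point $z_k$ satisfies (A2) with $2R$ in place of $R$. At least $n/3$ queries remain, and Theorem 3.1 applies.

(ii) This is the bound of [7]. Start at $o$ and iterate $x_{k+1}=P_{\mathcal B}\exp_{x_k}(-\eta s_k)$, where $s_k$ is a subgradient. By Lemma 2.1,
$$d^2(x_{k+1},p)\le d^2(x_k,p)-2\eta(f(x_k)-f^*)+3R\eta^2G^2 .$$
Sum over $k\le n$ with $\eta=G^{-1}\sqrt{R/(3n)}$, and return the best iterate.

(iii) Consider the convex function
$$f(x)=\log\cosh d(x,C)+\log\cosh d(Ax,Q).$$
At any point $w$, it is touched from above by the smooth function obtained by replacing $C$ and $Q$ with the points $P_Cw$ and $P_QAw$. The Hessian comparison theorem bounds the Hessian of $\cosh d(\cdot,q)$ by $\cosh d(\cdot,q)$ times the metric. Hence the Hessian of $\log\cosh d(\cdot,q)$ is at most the metric.

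It follows that $f$ is $2$-smooth, and that $\nabla f(w)$ is determined by $P_Cw$ and $P_QAw$. Since $f^*=0$ and $f(o)\le2R$, Theorem 3.1 applies with $x_1=o$. The inequality $\log\cosh r\ge r^2/(2+2r)$ gives
$$\operatorname{res}(x_n)\le\sqrt{2f(x_n)}+2f(x_n),$$
which is at most $KR^{3/2}/n$ for $n\ge R^{3/2}$. □

## 4 Lower complexity bounds

Fix $R\ge4$ and an integer $n\ge2R$. Put $T=R-2$, $V=\mathbb R^{n+1}\oplus\mathbb R^{n+1}$, $\mathbb H=V\times(0,\infty)$ and $o=(0,1)$.

We construct functions that decrease slowly down a vertical geodesic $\{y=\xi\}$, with $\xi$ unknown to the method. To follow this geodesic for a distance $r$, a method must locate $\xi$ to Euclidean accuracy about $e^{-r}$. Every unit of distance therefore has the same cost.

### 4.1 Lifting Euclidean functions to hyperbolic space

Let $\xi\in V$ be a unit vector and let $h:V\to[0,\infty)$. We assume the following.

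(C1) $0<\mu\le\gamma^2$, $0<\gamma\le1$, and $\sigma:=\mu/(8\gamma)$. In particular, $\sigma\le\gamma/8$.

(C2) $h$ is $\frac12$-Lipschitz, $h(\xi)=0$, and $h(y)\ge\sqrt\mu\,\|y-\xi\|$.

(C3) At each $y\ne\xi$, the function $h$ is locally touched from below by a $C^2$ function $\tilde h$ with $\nabla^2\tilde h(y)\succeq0$ and $\nabla^2(\tilde h^2/2)(y)\succeq\mu I$.

For $N\ge0$, define
$$W(N)=\log\frac{\sqrt{\gamma^2+N^2}+\sqrt{1+N^2}}{1+\gamma},\qquad \omega(N)=\frac1{\sqrt{(\gamma^2+N^2)(1+N^2)}} .$$
Then $W(0)=0$ and $W'(N)=N\omega(N)\le1$. The function $N^2\omega(N)$ is increasing, and $\omega(N)\ge1/(2\gamma)$ for $N\le\gamma$.

Let $\chi(\tau)$ equal $0$ for $\tau\le-T-1$, equal $(\tau+T+1)^2/4$ for $|\tau+T|\le1$, and equal $\tau+T$ for $\tau\ge-T+1$. This is a convex $C^1$ function with $0\le\chi'\le1$ and $\chi(\tau)\ge\tau+T$. The *lift* of $h$ is
$$\boxed{\ \varphi(y,t)=\sigma\chi(\log t)+W\big(h(y)/t\big).\ } \tag{4.1}$$
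The function $\log t$ is concave on $\mathbb H$. The main point of the next lemma is that the second term compensates for this.

**Lemma 4.1** *Under (C1)–(C3), the function $\varphi$ is convex and $\frac98$-Lipschitz. It attains its minimum $0$ at $x^*=(\xi,e^{-T-1})$, where $d(o,x^*)\le R$. Moreover,*
$$\varphi(y,t)\ge\sigma\big(T+\log\|y-\xi\|\big). \tag{4.2}$$
*If $\gamma=1$ and $h(y)^2=\langle M(y-\xi),y-\xi\rangle$ with $\mu I\preceq M\preceq I/4$, then $\varphi$ is $2$-smooth.*

*Proof* Fix $(y,t)$ with $y\neq\xi$ and a tangent vector $(u,\beta)$. Put
$$N=\tilde h/t,\qquad \rho=\langle\nabla\tilde h,u\rangle,\qquad\kappa=\tilde h\,\langle\nabla^2\tilde h\,u,u\rangle .$$
By (C2) and (C3), we have $|\rho|\le\|u\|/2$, $\kappa\ge0$ and $\kappa+\rho^2\ge\mu\|u\|^2$. From (2.1),
$$\frac{\operatorname{Hess}W(N)}{\omega(N)}=\kappa+N^2(\|u\|^2+\beta^2)+\Big(\frac{\gamma^2}{\gamma^2+N^2}-\frac{N^2}{1+N^2}\Big)(\rho-N\beta)^2 . \tag{4.3}$$
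Since $(\rho-N\beta)^2+(N\rho+\beta)^2=(1+N^2)(\rho^2+\beta^2)$, the right-hand side equals
$$\kappa+N^2(\|u\|^2-\rho^2)+\frac{N^2(N\rho+\beta)^2}{1+N^2}+\frac{\gamma^2(\rho-N\beta)^2}{\gamma^2+N^2}.$$
All four terms are nonnegative. If $N\le\gamma$, the last two sum to at least
$$\tfrac14\big[N(N\rho+\beta)+\rho-N\beta\big]^2\ge\tfrac14\rho^2,$$
so $\operatorname{Hess}W(N)\ge\mu\|u\|^2/(8\gamma)$. If $N\ge\gamma$, then $N^2\omega(N)\ge\gamma/2$, and the second term gives $\operatorname{Hess}W(N)\ge\frac38\gamma\|u\|^2$. In both cases,
$$\operatorname{Hess}W(N)\ge\sigma\|u\|^2=-\sigma\operatorname{Hess}\tau .$$

In (4.1), replace $h$ by $\tilde h$ and $\chi$ by its tangent line, whose slope lies in $[0,1]$. The resulting function touches $\varphi$ from below and has nonnegative Hessian at the given point. By Lemma 2.2, $\varphi$ is convex on geodesic segments that avoid $\{y=\xi\}$. Every segment is a limit of such segments, since $\dim V\ge2$. Hence $\varphi$ is convex.

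The local slope of $h/t$ is at most $\sqrt{1/4+N^2}$, and $W'(N)\le1/\sqrt{1+N^2}$. Thus $\varphi$ is $(1+\sigma)$-Lipschitz. Clearly $\varphi\ge0=\varphi(x^*)$. The path from $o$ to $x^*$ that moves first horizontally and then vertically has length $1+(T+1)=R$.

For $N\ge\sqrt\mu$ we have $NW'(N)\ge\mu/(2\gamma)\ge\sigma$. Hence $W(N)\ge\sigma\log(N/\sqrt\mu)$ for all $N>0$. By (C2),
$$W(h(y)/t)\ge\sigma(\log\|y-\xi\|-\tau).$$
Adding $\sigma\chi(\tau)\ge\sigma(\tau+T)$ proves (4.2).

In the quadratic case, $W(N)=\frac12\log(1+N^2)$ is smooth on $\mathbb H$ and $\kappa+\rho^2\le\|u\|^2/4$. The right-hand side of (4.3) is at most
$$\kappa+N^2(\|u\|^2+\beta^2)+\rho^2+\beta^2\le(1+N^2)(\|u\|^2+\beta^2).$$
So $W(N)$ has second derivative at most $1$ along unit-speed geodesics. That of $\sigma\chi(\tau)$ is at most $\sigma/2$ almost everywhere. □

At $y\ne\xi$, the gradient of the touching function in this proof is a subgradient of $\varphi$. Its horizontal part is a multiple of $\nabla\tilde h(y)$. Our oracles return this subgradient. At $y=\xi$ they return $\sigma\chi'(\tau)\nabla\tau$.

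### 4.2 Two hard Euclidean functions

In all our instances, the answer at $(y,t)$ consists of real numbers and one vector $a\in V$. For an orthogonal map $U$ of $V$, the isometry $(y,t)\mapsto(Uy,t)$ fixes $o$ and defines a *rotated instance*. Its answer at $(y,t)$ is the original answer at $(Uy,t)$, with $a$ replaced by $U^{-1}a$.

Let $\pi$ be the projection onto the first summand of $V$. Consider points $(y^k,t^k)$, $1\le k\le n+1$, with answer vectors $a^1,\dots,a^n$. We call them a *span run* if
$$\pi y^k\in\operatorname{span}\{\pi a^1,\dots,\pi a^{k-1}\},\qquad 1\le k\le n+1 .$$
The next lemma is the classical resisting oracle argument [17, 18].

**Lemma 4.2** *Suppose that $(I-\pi)a$ is a multiple of $(I-\pi)y$ at every query. For each deterministic method there is an orthogonal $U$ such that its points on the rotated instance, after applying $U$, form a span run of the original instance.*

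*Proof* Let $e_1',\dots,e'_{n+1}$ be an orthonormal basis of the second summand. We define $U$ isometrically on growing subspaces, so that after $k$ answers its range lies in
$$\operatorname{span}\{\pi a^1,\dots,\pi a^k\}\oplus\operatorname{span}\{e_1',\dots,e_k'\}.$$
Let $(y,t)$ be the next point chosen. If $y$ is outside the domain of $U$, send the unit vector along its component orthogonal to that domain to $e'_{k+1}$. Then $y^{k+1}=Uy$ has the span property.

If $k<n$, take the original answer at $(Uy,t)$, with vector $a^{k+1}$. Extend $U$ by one dimension, if necessary, so that $a^{k+1}$ lies in its range, and return $U^{-1}a^{k+1}$. The hypothesis preserves the displayed inclusion. Any orthogonal extension of the final map agrees with all the answers given. □

Our first function is a quadratic form built on Chebyshev nodes, as in [18]. We allow resolvents in the answers, because projections onto $Q$ will produce them.

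**Lemma 4.3** *Let $0<\mu\le1/48$. There are a unit vector $\xi=\pi\xi$ and a diagonal matrix $M$, with $\mu I\preceq M\preceq I/4$ and $M=I/4$ on the second summand, that have the following property. Suppose that in a span run each $a^k$ is a linear combination of $y^k$ and*
$$M(I+s_kM)^{-1}(c_ky^k-\xi),\qquad s_k\in[0,8],\ c_k\in\mathbb R. \tag{4.4}$$
*Then $\|y^{n+1}-\xi\|\ge e^{-8n\sqrt\mu}$.*

*Proof* Let $z_0,\dots,z_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[\mu,1/12]$, and let $l_0,\dots,l_n$ be their Lagrange basis. The signs of $l_j(0)$ alternate. Hence $\Lambda:=\sum_j|l_j(0)|$ is the absolute value of that Chebyshev polynomial at $0$, and
$$\Lambda\le\Big(\frac{1+\sqrt{12\mu}}{1-\sqrt{12\mu}}\Big)^n\le e^{8n\sqrt\mu}.$$
On the first summand, let $\xi$ have coordinates $\xi_j=(|l_j(0)|/\Lambda)^{1/2}$, and let $M$ have eigenvalues $\nu_j=z_j/(1-8z_j)\in[\mu,1/4]$.

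Put $D_k(\nu)=\prod_{i\le k}(1+s_i\nu)$, and consider the spaces
$$Z_k=\{M\,p(M)D_k(M)^{-1}\xi:\ p\text{ a polynomial},\ \deg p<k\},\qquad Z_0=\{0\}.$$
They increase with $k$. If $\pi y^k\in Z_{k-1}$, then (4.4) gives $\pi a^k\in Z_k$. By induction, $\pi y^{n+1}\in Z_n$. Thus
$$\xi-\pi y^{n+1}=P(M)D_n(M)^{-1}\xi,\qquad \deg P\le n,\quad P(0)=1.$$
In the variable $z=\nu/(1+8\nu)$, the function $P(\nu)/(1+8\nu)^n$ is a polynomial $\tilde P$ of degree at most $n$ with $\tilde P(0)=1$. Since $0<D_n(\nu_j)\le(1+8\nu_j)^n$,
$$1=\sum_jl_j(0)\tilde P(z_j)\le\Lambda\Big(\sum_j\xi_j^2\tilde P(z_j)^2\Big)^{1/2}\le\Lambda\|y^{n+1}-\xi\|.\qquad\square$$

For the Lipschitz case we need the rate $\mu$ in place of $\sqrt\mu$. Adding $\mu\|y-\xi\|^2$ to $h^2$ would help with (C3), but its gradient would reveal $\xi$. We instead center each piece of $h$ at a truncation of $\xi$.

**Lemma 4.4** *Let $0<\mu\le1/6400$. There are $\xi$ and $h$ satisfying (C2) and (C3), with a choice of touching functions, such that the subgradient oracle of the lift satisfies the hypothesis of Lemma 4.2 and every span run has*
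$$\|y^{n+1}-\xi\|\ge e^{-1600n\mu}.$$

*Proof* Put $\delta=40\sqrt\mu\le1/2$ and $r_j=(1-\delta^2)^{j/2}$. Number the coordinates of the first summand $1,\dots,n+1$. Define $\xi=\pi\xi$ by $\xi_{j+1}=\delta r_j$ for $0\le j<n$ and $\xi_{n+1}=r_n$. Let $\xi^{(j)}$ retain only the first $j$ coordinates of $\xi$. Then $\|\xi-\xi^{(j)}\|=r_j$, and in particular $\|\xi\|=1$.

Write $v=y-\xi$. For $1\le i\le n$ and $0\le j<n$, define
$$A_{ij}=\big(\delta^2\|y-\xi^{(j)}\|^2+16v_i^2+16v_{j+1}^2\big)^{1/2},$$
$$q_{ij}=A_{ij}-2v_{j+1}-2\delta r_j,\qquad q_{i\infty}=\big(\delta^2\|v\|^2+16v_i^2\big)^{1/2}.$$
Let $q$ be the maximum of all the pieces $q_{ij}$ and $q_{i\infty}$, and put $h=q/16$. Each piece is convex, $8$-Lipschitz and nonpositive at $\xi$, and $q\ge\delta\|v\|$. This proves (C2). As $16\tilde h$ we take an active piece with the smallest value of $\max\{i,j+1\}$, breaking ties by a fixed rule.

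We next verify (C3) at $y\ne\xi$. An active piece is positive there, and hence smooth nearby. For $q_{i\infty}$ we have $\nabla^2(q_{i\infty}^2/2)\succeq\delta^2I$. Suppose that $q_{ij}$ is active with $j<n$. The triangle inequality gives
$$A_{ij}\le q_{i\infty}+\delta r_j+4|v_{j+1}|.$$
Together with $q_{ij}\ge q_{i\infty}$, this implies $\delta r_j\le6|v_{j+1}|$. Also $4|v_{j+1}|\le q_{j+1,\infty}\le q$. Consequently $A_{ij}\le4q$.

The function $A_{ij}$ is the norm of an affine map whose linear part sends $u$ to $w=(\delta u,4u_i,4u_{j+1})$. Its derivative in direction $u$ has absolute value $c\|w\|$ for some $c\in[0,1]$, and its second derivative is $(1-c^2)\|w\|^2/A_{ij}$. Since $2|u_{j+1}|\le\|w\|/2$,
$$\langle\nabla^2(q_{ij}^2/2)u,u\rangle\ge\Big[\tfrac14(1-c^2)+(c-\tfrac12)_+^2\Big]\|w\|^2\ge\frac{\delta^2}6\|u\|^2.$$
As $\delta^2/(6\cdot16^2)\ge\mu$, condition (C3) follows.

For every piece, the component of its gradient in the second summand is a multiple of $(I-\pi)y$. This is the hypothesis of Lemma 4.2.

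Finally, let $S_k=\{y: y_i=0\text{ for }k<i\le n+1\}$, and take $y\in S_k$ with $k<n$. For $k\le j<n$ we have $v_{j+1}=-\delta r_j$ and $\|y-\xi^{(j)}\|^2=\|v\|^2-r_j^2$. Therefore
$$q_{ij}=\big(q_{i\infty}^2+15\delta^2r_j^2\big)^{1/2}.$$
Replacing any $j>k$, including $\infty$, by $k$ thus does not decrease a piece. Neither does replacing $i>k+1$ by $k+1$, since $|v_i|\le|v_{k+1}|$. The selected piece therefore has $i\le k+1$ and $j\le k$, and its gradient lies in $S_{k+1}$.

By induction, every span run has $y^{n+1}\in S_n$. Hence $\|y^{n+1}-\xi\|\ge r_n\ge e^{-n\delta^2}$. □

### 4.3 A hard split feasibility problem

Take $M$ and $\xi$ from Lemma 4.3. The function $h(y)=\langle M(y-\xi),y-\xi\rangle^{1/2}$ satisfies (C2) and (C3). Suppose that $\mu R\le1$, and let $\varphi$ be its lift with $\gamma=\sqrt{\mu R}$. Then $\sigma R=\gamma/8$. Put
$$\psi(y,t)=2\sigma\Big(\log\frac{\|y\|^2+t^2}{t}-R\Big),\qquad\Psi=\max\{\varphi,\psi\}.$$
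The logarithm is a Busemann function, and $\psi(x^*)\le0$. Hence $\Psi$ is convex, nonnegative and $\frac98$-Lipschitz, with $\Psi(x^*)=0$. The term $\psi$ prevents queries at a very large height $t$ from revealing $\xi$.

Define
$$\mathcal M_1=C=\mathbb H,\qquad\mathcal M_2=\mathbb H\times\mathbb R,\qquad Ax=(x,0),\qquad Q=\{(x,z):z\ge\Psi(x)\}. \tag{4.5}$$
This is an instance of (1.1), and $x^*$ solves it. For $(x',z)\in Q$ we have $\Psi(x)\le z+\frac98d(x,x')$. Therefore
$$\operatorname{res}(x)\ge\tfrac12\Psi(x)\ge\tfrac12\varphi(x). \tag{4.6}$$

**Lemma 4.5** *Let $x=(y,t)$ and $P_QAx=(x',z)$, where $x'=(y',t')$. There are $c\in(0,1]$ and $s\in[0,8]$ such that*
$$y'=cy-sM(I+sM)^{-1}(cy-\xi).$$

*Proof* The point $x'$ minimizes $d^2(x,\cdot)+\Psi^2$, and $z=\Psi(x')$. Both $\varphi$ and $\psi$ are $C^1$. The optimality condition is therefore
$$(u,\beta):=\log_{x'}x=z\big[\eta\nabla\varphi(x')+(1-\eta)\nabla\psi(x')\big]$$
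for some $\eta\in[0,1]$, with $\eta=0$ unless $\varphi(x')=z$. The derivatives of $\varphi$ and $\psi$ with respect to $\tau$ are at most $2\sigma$, so $\beta\le2\sigma z$.

Put $N=h(y')/t'$ and $\ell=d(x,x')$. The horizontal part of $\nabla\varphi(x')$ is $\omega(N)M(y'-\xi)/t'$. That of $\nabla\psi(x')$ is a nonnegative multiple of $y'$. By (2.2),
$$y-y'=s'M(y'-\xi)+s''y',\qquad s''\ge0,\qquad s'=\frac{\eta z\,\omega(N)}{\ell\coth\ell-\beta}\ge0 .$$
Solving for $y'$ gives the stated formula with $c=1/(1+s'')$ and $s=cs'$. It remains to show that $s'\le8$, and we may assume $\eta>0$.

In this case $z=\varphi(x')\ge\psi(x')\ge2\sigma(\log t'-R)$. Since $\chi(\tau)\le(\tau+R)_+$, it follows that $z\le2\sigma R+z/2+W(N)$. Thus
$$z\le\gamma/2+2W(N)\le3\sqrt{\gamma^2+N^2}.$$
If $\beta\le0$, then $\ell\coth\ell-\beta\ge1$. If $\beta>0$, then $\ell\ge\beta$ gives
$$\ell\coth\ell-\beta\ge\frac{2\beta}{e^{2\beta}-1}\ge e^{-2\beta}.$$
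Using $\sigma\le1/8$, we obtain in both cases
$$\frac1{\ell\coth\ell-\beta}\le e^{4\sigma z}\le e^{1/4+W(N)}\le2e^{1/4}\sqrt{1+N^2}.$$
Hence $s'\le6e^{1/4}<8$. □

### 4.4 The lower bounds

We can now prove the main theorem. It shows that all three bounds of Theorem 3.2 are optimal.

**Theorem 4.1** *Let $R\ge4$, let $n\ge2R$ be an integer, and let $\mathbb H$ be the hyperbolic space of curvature $-1$ and dimension $2n+3$. In each case below, every deterministic method with $n$ queries has an instance, with a solution within distance $R$ of $o$, on which its output $x$ satisfies the stated bound.*

(i) *For $L$-smooth convex functions on $\mathbb H$,*
$$f(x)-f^*\ge10^{-5}\,\frac{LR^3}{n^2}.$$

(ii) *For $G$-Lipschitz convex functions on $\mathbb H$, with a suitable choice of subgradients,*
$$f(x)-f^*\ge10^{-5}\,\frac{GR^{3/2}}{\sqrt n}.$$

(iii) *For the SFP with $C=\mathbb H$ and $A:\mathbb H\to\mathbb H\times\mathbb R$, $Ax=(x,0)$, if $n\ge R^{3/2}$ and $P_Q$ is queried only at points in the range of $A$,*
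$$\operatorname{res}(x)\ge10^{-5}\,\frac{R^{3/2}}{n}.$$

*Proof* Each instance below satisfies the hypothesis of Lemma 4.2, so it suffices to consider span runs. We choose $\mu$ so that every span run has $\|y^{n+1}-\xi\|\ge e^{-T/2}$. Then (4.2) gives
$$\varphi(x^{n+1})\ge\sigma T/2. \tag{4.7}$$
Recall that $T\ge R/2$.

(i) Put $\sqrt\mu=T/(16n)$ and $\gamma=1$. Lift $h(y)=\langle M(y-\xi),y-\xi\rangle^{1/2}$, with $M$ and $\xi$ from Lemma 4.3, and let $f=L\varphi/2$. By Lemma 4.1, $f$ is convex and $L$-smooth. The horizontal part of its gradient is a multiple of $M(y-\xi)$, so Lemma 4.3 applies with $s_k=0$ and $c_k=1$. By (4.7), the error is at least
$$\frac{LT^3}{8192\,n^2}\ge\frac{LR^3}{65536\,n^2}.$$

(ii) Put $\mu=T/(3200n)\le1/6400$ and $\gamma=\sqrt\mu$. Lift the function of Lemma 4.4, and let $f=G\varphi/2$. Then $f$ is convex and $G$-Lipschitz. By (4.7), the error is at least
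$$\frac{GT\sqrt\mu}{32}\ge\frac{GR^{3/2}}{5120\sqrt n}.$$

(iii) Put $\sqrt\mu=T/(16n)$. Then $\mu R\le1$, so the instance (4.5) is defined. Its answer consists of the vector $y'$ and the numbers $t'$ and $z$. By Lemma 4.5, the hypotheses of Lemmas 4.2 and 4.3 hold. Here $\sigma=\sqrt\mu/(8\sqrt R)$, so (4.6) and (4.7) give
$$\operatorname{res}(x^{n+1})\ge\frac{T^2}{512\,n\sqrt R}\ge\frac{R^{3/2}}{2048\,n}.\qquad\square$$

**Corollary 4.1** *Let $R\ge4$, $m>0$, $L/m\ge10^6R$ and $n=\lfloor(10^{-5}RL/m)^{1/2}\rfloor$. For every deterministic method with $n$ queries, there is an $m$-strongly convex function $F$ on the hyperbolic space of dimension $2n+3$ with the following properties. It is $2L$-smooth on the ball of radius $L/m-1$ about $o$, its minimizer lies within distance $R$ of $o$, and the output satisfies $F(x)-\min F\ge mR^2/2$.*

*Proof* Consider $F=f+\frac m2d^2(\cdot,o)$, with $f$ of the form used in Theorem 4.1(i). A query to $F$ can be answered from one query to $f$, so the theorem supplies an $f$ with $F(x)\ge f(x)\ge mR^2$. On the other hand, $\min F\le mR^2/2$. Since $f\ge0$, this also places the minimizer within distance $R$ of $o$. Strong convexity and smoothness follow because the Hessian of $\frac12d^2(\cdot,o)$ has eigenvalues between $1$ and $1+d(\cdot,o)$. □

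**Remark 4.1** We add two comments on the scope of Theorem 4.1.

- In (ii), the minimum is $0$. The bound therefore applies to the constraint violation of every deterministic relaxed CQ method that knows $C=\{f\le0\}$ only through values and subgradients of $f$, even when $Q$ is the whole space.
- The restriction in (iii) is satisfied by CQ-type methods, which project only points $Ax$ onto $Q$. Our proof uses it, since projections of points $(x,z)$ with $z$ very negative need not obey Lemma 4.5.

## 5 Conclusions

We found the optimal orders of deterministic methods for smooth convex minimization, Lipschitz convex minimization and split feasibility on Hadamard manifolds with curvature in $[-1,0]$, for the oracles and parameter ranges of Theorems 3.2 and 4.1. Inertia retains the accelerated dependence on $n$. In the worst case, curvature multiplies the number of queries by a factor of order $\sqrt R$ for the two accelerated problems and of order $R$ for the Lipschitz problem. We have not optimized the constants. The lower bounds do not cover randomized methods, manifolds of fixed dimension, or projections onto $Q$ from outside the range of $A$.
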